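# Linking: Multiclass Risk Lower Bounds and Square-Free Pseudo-Cubes of Triply Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a quantitative lower bound on what the number of labels costs in multiclass prediction. For all large $k$ and all $d\ge 1$, there is a class with $k$ labels and Natarajan dimension $d$ on which every prediction strategy has worst-case expected risk $\Omega(d\log\log\log k/n)$, for all $n\ge d\log\log\log k$. The dependence on $k$ was known to be unbounded through constructions from geometric group theory, but to our knowledge no lower bound by a fixed iterate of the logarithm was known.

The main result is an explicit $m$-dimensional pseudo-cube of Natarajan dimension one on at most $2^{8^{2^m}}$ labels. Doubly exponentially many labels are necessary, so this is within one exponential of optimal. The proof is self-contained, and counts tree-shaped patterns in words modulo a prime. The same construction gives flag-no-square pseudomanifolds of dimension $m-1$ on triply exponentially many vertices. It therefore gives hyperbolic right-angled Coxeter groups of virtual cohomological dimension $m$ on triply exponentially many generators.

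*Key words:* multiclass prediction, worst-case expected risk, one-inclusion hypergraph, Natarajan dimension, DS dimension, flag-no-square complexes

## 1. Introduction

In [20] Rubinstein, Bartlett and Rubinstein carried the one-inclusion strategy of Haussler, Littlestone and Warmuth [14] from two labels to $k$. For a class of Natarajan dimension $d$, their results place the optimal expected risk between $\Omega(d/n)$ and $O(d\log k/n)$. The same factor of $\log k$ appears in the comparison of multiclass dimensions by Ben-David *et al.* [1]. Behind it is a basic question: once the Natarajan dimension is fixed, how many more examples does a larger label set cost?

Daniely *et al.* [5] conjectured a sample complexity bound with no dependence on $k$. Daniely and Shalev-Shwartz [6] then introduced what is now called the DS dimension, in which Boolean cubes are replaced by *pseudo-cubes*. Building on Hanneke *et al.* [13], Pabbaraju [19] recently proved that this dimension bounds the density of the one-inclusion hypergraph, and so determines the optimal sample complexity up to constants. The question has thus become combinatorial: how large can the DS dimension be, given the Natarajan dimension and the number of labels?

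The closest earlier result is due to Brukhim *et al.* [2], who showed that Natarajan dimension one is compatible with arbitrarily large DS dimension. Their proof rests on the theorem of Januszkiewicz and Świątkowski [15] that hyperbolic Coxeter groups exist in every dimension, and it states no bound on the number of labels. The constructions in this line of work [15,12,16,18] add one dimension at a time, and at each step they pass to a finite quotient of an infinite group. The size estimates that we know for them are towers of exponentials whose height grows with the dimension (see [4]).

This paper gives a direct construction of triply exponential size. After the background of Section 2, we develop the technique of *linking* in Section 3. We identify two words when certain colored trees occur in them equally often modulo a prime. The trees are built by joining two smaller trees with an edge, where the color at each end is absent from the tree at the other end. This rule bounds the size of the trees, and it supplies the patterns needed to exclude squares.

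In Section 4 we obtain the main result, an $m$-dimensional pseudo-cube of Natarajan dimension one on at most $2^{8^{2^m}}$ labels. Section 5 derives the lower bound

$$\frac{d\,(\lfloor\log\log\log k\rfloor-2)}{2en}$$

on worst-case expected risk, for $k\ge 2^{256}$ and $n\ge d\log\log\log k$. A version of the bound holds for strategies that output a list of labels.

In Section 6 we show that the associated simplicial complexes are flag, have no induced 4-cycle, and include orientable pseudomanifolds of every dimension. This gives triply exponential bounds for the Coxeter groups of [15] and for a related problem on the regularity of monomial ideals [7,4].

We do not determine the exact dependence on $k$. For Natarajan dimension one, we show that the largest DS dimension lies between $\log\log\log k-O(1)$ and $\log\log k+O(1)$.

## 2. Definitions & background

We write $[m]=\{1,\dots,m\}$, and all logarithms are to base 2. For subsets $A,B$ of a group, $AB=\{ab : a\in A,\ b\in B\}$. Trees are finite and non-empty, and a subtree is a non-empty connected subgraph of a tree.

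### 2.1. The prediction model of learning

Let $\mathcal X$ be a domain, $\mathcal Y$ a set of $k$ labels, and $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ a class. A *prediction strategy* $Q$ receives $n-1$ labeled points and a test point, and outputs a label. It may be randomized.

**Definition 1 (Worst-case expected risk)** *For a strategy $Q$ and a class $\mathcal F$, let*

$$\hat M_{Q,\mathcal F}(n)=\sup_{f\in\mathcal F}\ \sup_P\ \Pr\Big(Q\big((X_t,f(X_t))_{t<n},\,X_n\big)\neq f(X_n)\Big),$$

*where $X_1,\dots,X_n$ are independent with distribution $P$. An $\ell$-list strategy outputs at most $\ell$ labels, and errs when $f(X_n)$ is not among them. Its risk is defined in the same way.*

### 2.2. Squares and pseudo-cubes

**Definition 2 (Natarajan dimension)** *A class $\mathcal F$ N-shatters the points $x_1,\dots,x_d$ if its projection onto them contains a product $Y_1\times\dots\times Y_d$ of two-element sets. The Natarajan dimension $\Psi_{\mathrm N}\text{-dim}(\mathcal F)$ is the supremum of such $d$. When $d=2$ we call the product a* square.

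Subsets of N-shattered sets are N-shattered. So a class has Natarajan dimension at most one exactly when no projection onto two points contains a square.

For $V\subseteq\mathcal Y^m$, $\boldsymbol v\in V$ and $j\in[m]$, the *hyperedge through $\boldsymbol v$ in direction $j$* is the set of vectors in $V$ that agree with $\boldsymbol v$ outside coordinate $j$. These sets form the *one-inclusion hypergraph* of $V$.

**Definition 3 (Pseudo-cubes [6,2])** *A finite non-empty $V\subseteq\mathcal Y^m$ is an $m$-dimensional* pseudo-cube *if the hyperedge through every vertex in every direction has at least two elements. The* DS dimension *of $\mathcal F$ is the supremum of those $m$ for which some projection of $\mathcal F$ onto $m$ points contains an $m$-dimensional pseudo-cube.*

With two labels the only pseudo-cube is the full cube, and both dimensions equal the VC-dimension.

### 2.3. Existing expected risk bounds

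The one-inclusion strategy has risk at most the Pollard pseudo-dimension divided by $n$ [20, Theorem 54]. For a class of Natarajan dimension $d$, the pseudo-dimension is $O(d\log k)$ [1, Theorem 10]. In the other direction, every strategy has risk at least $(d-1)/(2en)$ when $n>d\ge2$ [20, Theorem 60]. These bounds are quoted for comparison only. The proofs in Sections 3–5 use no earlier result from learning theory or geometric group theory.

## 3. Linking and pattern counts

Fix an integer $m\ge1$ and a prime $p$. We call the elements of $[m]$ *colors*. A *word* is a finite, possibly empty, sequence of colors. A word or a vertex-colored tree is *$i$-free* if the color $i$ does not appear in it.

### 3.1. Counting trees in words

**Definition 4 (Patterns)** *A* pattern *is a tree $T$ with an orientation of each edge and a coloring $\mathrm{col}$ of its vertices by $[m]$, in which adjacent vertices have different colors. An* occurrence *of $T$ in a word $w=w_1\cdots w_L$ is a map $\varphi$ from the vertices of $T$ to $[L]$ such that*

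*(i) $w_{\varphi(v)}=\mathrm{col}(v)$ for every vertex $v$; and*

*(ii) $\varphi(u)<\varphi(v)$ for every oriented edge $u\to v$.*

*The map need not be injective. We write $\langle T,w\rangle\in\mathbb F_p$ for the number of occurrences modulo $p$.*

We use the same definition for forests. The count of a forest is the product of the counts of its components, and the empty forest has count 1. Every pattern has count 0 in the empty word.

For directed paths these are the classical subword counts modulo $p$, whose connection with $p$-groups is described in [10]. Invariants of words indexed by trees, and the effect of reversing an edge, appear in the work of Sinha and Walter [21] and Monroe and Sinha [17]. We need only the following two identities.

**Lemma 5 (Concatenation and reversal)** *Let $T$ be a pattern and let $w,w'$ be words.*

*(i) Write $T[U]$ for the forest induced on a vertex set $U$, and $\overline U$ for the complement of $U$. Then*

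$$\langle T,ww'\rangle=\sum_U\ \langle T[U],w\rangle\,\langle T[\overline U],w'\rangle, \tag{1}$$

*where the sum is over all $U$ such that no edge is oriented from $\overline U$ to $U$.*

*(ii) Let $T'$ be obtained from $T$ by reversing one edge, and let $T_1,T_2$ be the two patterns left when that edge is deleted. Then*

$$\langle T,w\rangle+\langle T',w\rangle=\langle T_1,w\rangle\,\langle T_2,w\rangle. \tag{2}$$

**Proof.** For (i), sort the occurrences by the set $U$ of vertices mapped into $w$. An edge from $\overline U$ to $U$ violates the order condition, while an edge from $U$ to $\overline U$ satisfies it automatically.

For (ii), take an occurrence of $T_1$ and an occurrence of $T_2$. The two ends of the deleted edge have different colors, so they occupy different positions. The pair is therefore an occurrence of exactly one of $T$ and $T'$. ■

### 3.2. Linked trees

The new ingredient is the choice of which trees to count.

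**Definition 6 (Linked trees)** *The* linked trees *are the colored, unoriented trees generated by two rules.*

*(i) A single colored vertex is linked.*

*(ii) Let $T_1,T_2$ be disjoint linked trees with vertices $v_1\in T_1$ and $v_2\in T_2$. If $T_1$ is $\mathrm{col}(v_2)$-free and $T_2$ is $\mathrm{col}(v_1)$-free, then the tree obtained by adding the edge $\{v_1,v_2\}$ is linked.*

*A* linked pattern *is a linked tree with an arbitrary orientation of its edges.*

The two ends of the edge added in rule (ii) have different colors, so linked patterns are patterns in the sense of Definition 4.

**Example 7** *With two colors there are three linked trees: two single vertices and one edge. With three colors there are twelve. They are three single vertices, three edges, three paths that use each color once, and three paths colored $l,j,i,l$ with $\{i,j,l\}=[3]$. The path colored $1,2,1$ is not linked.*

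**Lemma 8** *Linked trees have the following properties.*

*(i) Every subtree of a linked tree is linked.*

*(ii) A linked tree that uses at most $s$ colors has at most $2^{s-1}$ vertices.*

*(iii) Let $t_s$ be the number of linked trees with colors in a given $s$-element set, up to color-preserving isomorphism. Then $t_s\le 8^{\,2^s-s-1}$.*

**Proof.** Parts (i) and (ii) are clear for a single vertex. Suppose that $T$ is obtained by joining $T_1$ and $T_2$, and argue by induction.

A subtree of $T$ that avoids the joining edge lies in $T_1$ or in $T_2$. A subtree that contains the edge is the join, along that same edge, of a subtree of $T_1$ and a subtree of $T_2$. Passing to subtrees introduces no colors, so the condition in rule (ii) still holds. This proves (i).

Each of $T_1,T_2$ omits a color that appears in $T$. Each therefore has at most $2^{s-2}$ vertices, which proves (ii).

For (iii) we have $t_1=1$. For $s\ge2$, a linked tree with more than one vertex is specified by the pair $\{i,j\}$ of colors on its joining edge, an $i$-free linked tree with a marked vertex, and a $j$-free linked tree with a marked vertex. By (ii),

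$$t_s\ \le\ s+\binom s2\big(2^{s-2}t_{s-1}\big)^2\ \le\ 2^{3s-4}\,t_{s-1}^2,$$

where we used $s+\binom s2\le 2^s$. By induction,

$$\log t_s\ \le\ 3s-4+6\,(2^{s-1}-s)\ <\ 3\,(2^s-s-1).\qquad ■$$

### 3.3. The group of pattern counts

Call two words *equivalent* if every linked pattern has the same count in both. Let $G=G_{m,p}$ be the set of equivalence classes, and let $s_i\in G$ be the class of the one-letter word $i$. For a linked pattern $T$ and $g\in G$, the count $\langle T,g\rangle$ is well defined.

**Lemma 9** *Concatenation makes $G$ a group of order at most $p^{t_m}$, and each $s_i$ has order $p$.*

**Proof.** If $T$ is linked, then by Lemma 8(i) so is every component of every forest in (1). The class of $ww'$ therefore depends only on the classes of $w$ and $w'$. Thus $G$ is a monoid, generated by $s_1,\dots,s_m$.

Consider the word consisting of $r$ copies of the color $i$. The single vertex of color $i$ has count $r \bmod p$. Every other pattern contains another color and has count zero. So $s_i^r=1$ exactly when $p$ divides $r$. In particular the generators are invertible, and $G$ is a group.

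Fix one orientation of each linked tree. By (2) and induction on the number of vertices, the counts of these $t_m$ patterns determine the counts of all linked patterns. Hence $|G|\le p^{t_m}$. ■

Let $r_i(w)$ be the word obtained from $w$ by deleting every letter $i$. Then

$$\langle T,r_i(w)\rangle=\begin{cases}\langle T,w\rangle & \text{if $T$ is $i$-free},\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

So $r_i$ induces a homomorphism $G\to G$. These homomorphisms satisfy $r_ir_i=r_i$ and $r_ir_j=r_jr_i$. Systems of retractions of this kind are also central in [15].

Put $H_i=r_i(G)$. This is the subgroup of elements that can be represented by $i$-free words, and it is also the set of fixed points of $r_i$. Each $r_j$ maps $H_i$ into itself.

**Lemma 10** *For $I\subseteq[m]$, the subgroup $\bigcap_{i\in I}H_i$ is generated by $\{s_j: j\notin I\}$.*

**Proof.** These generators lie in the intersection. Conversely, an element of the intersection is fixed by the composition of all $r_i$ with $i\in I$. It is therefore represented by a word with no letter in $I$. ■

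### 3.4. Rooting and linking

A pattern is *in-rooted* at a vertex $v$ if all its edges are oriented towards $v$, and *out-rooted* at $v$ if they are all oriented away from $v$. In any occurrence of an in-rooted pattern the root has the last position. In any occurrence of an out-rooted pattern it has the first.

**Lemma 11 (Rooting)** *Let $g\in G\setminus H_j$. Some linked pattern that is in-rooted at a vertex of color $j$ has non-zero count in $g$. So does some linked pattern that is out-rooted at a vertex of color $j$.*

**Proof.** Put $h=g\,r_j(g)^{-1}$. Then $h\neq1$ and $r_j(h)=1$. Among the linked patterns with non-zero count in $h$, choose one, $T$, with as few vertices as possible.

If $T$ were $j$-free, then (3) would give $\langle T,h\rangle=\langle T,r_j(h)\rangle=0$. So $T$ has a vertex $v$ of color $j$.

By minimality and Lemma 8(i), every proper subtree of $T$ has count zero in $h$, whatever its orientation. By (2), reversing an edge therefore changes only the sign of the count in $h$. After a sequence of reversals we may assume that $T$ is in-rooted at $v$.

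Now write $g=h\,r_j(g)$, and represent $r_j(g)$ by a $j$-free word. An occurrence of $T$ in the concatenated word must map $v$ into the word for $h$. Since $v$ has the last position, the whole occurrence lies there. Hence $\langle T,g\rangle=\langle T,h\rangle\neq0$.

For the second claim, apply the same argument to $h=r_j(g)^{-1}g$, orient $T$ away from $v$, and write $g=r_j(g)\,h$. ■

**Theorem 12 (Linking)** *Let $i\neq j$, $a\in H_i\setminus H_j$ and $b\in H_j\setminus H_i$. Then $ab\notin H_jH_i$.*

**Proof.** Represent $a$ by an $i$-free word and $b$ by a $j$-free word. Lemma 11 provides two linked patterns:

- $T_1$, in-rooted at a vertex $v_1$ of color $j$, with $\langle T_1,a\rangle\ne0$;
- $T_2$, out-rooted at a vertex $v_2$ of color $i$, with $\langle T_2,b\rangle\ne0$.

Since these counts are non-zero, $T_1$ is $i$-free and $T_2$ is $j$-free. Adding the edge $v_1\to v_2$ to their disjoint union therefore gives a linked pattern $T$.

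Consider an occurrence of $T$ in the word for $ab$. The colors force $v_1$ into the word for $a$ and $v_2$ into the word for $b$. The orientations then force all of $T_1$ into the first word and all of $T_2$ into the second. Conversely, every such pair of occurrences is an occurrence of $T$. As $p$ is prime,

$$\langle T,ab\rangle=\langle T_1,a\rangle\,\langle T_2,b\rangle\neq0 .$$

An element of $H_jH_i$ is represented by a $j$-free word followed by an $i$-free word. There the colors force $v_1$ into the second part and $v_2$ into the first, which violates the edge $v_1\to v_2$. So $T$ has count zero on all of $H_jH_i$. ■

## 4. Square-free pseudo-cubes

### 4.1. The construction

We pass from the group to a class by using cosets as labels, as in [2]. Let

$$V_{m,p}=\{(gH_1,\dots,gH_m) : g\in G_{m,p}\}.$$

In each coordinate we number the cosets arbitrarily, so that all coordinates use a common label set of size at most $|G_{m,p}|$.

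**Theorem 13 (Square-free pseudo-cubes)** *For every $m\ge1$ and every prime $p$, the class $V_{m,p}$ has the following properties.*

*(i) It uses at most $p^{8^{2^m}}$ labels and has at most that many vertices.*

*(ii) The hyperedge through every vertex in each of the $m$ directions has exactly $p$ elements.*

*(iii) Its Natarajan dimension is one.*

**Proof.** Part (i) follows from Lemmas 8(iii) and 9.

By Lemma 10, $\bigcap_{i\in[m]}H_i$ is trivial, so distinct group elements give distinct vertices. The vertices of $g$ and $g'$ agree outside coordinate $j$ exactly when $g^{-1}g'\in\bigcap_{i\ne j}H_i$. This subgroup is generated by $s_j$ and has order $p$, which proves (ii).

By (ii), each coordinate takes at least two values, so the Natarajan dimension is at least one. Suppose that the projection onto coordinates $i\ne j$ contains a square. Then there are distinct cosets $A,A'$ of $H_i$, distinct cosets $B,B'$ of $H_j$, and elements

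$$g_1\in A\cap B,\qquad g_2\in A\cap B',\qquad g_3\in A'\cap B',\qquad g_4\in A'\cap B .$$

Put $a=g_1^{-1}g_2$ and $b=g_2^{-1}g_3$. Then $a\in H_i\setminus H_j$ and $b\in H_j\setminus H_i$. However,

$$ab=(g_1^{-1}g_4)(g_4^{-1}g_3)\in H_jH_i,$$

which contradicts Theorem 12. This proves (iii). ■

**Example 14** *For $m=2$, the class of a word is determined by three numbers modulo $p$: the number of 1s, the number of 2s, and the number of pairs in which a 1 precedes a 2. Thus $G_{2,p}$ is the Heisenberg group of order $p^3$. The one-inclusion graph of $V_{2,2}$ is an 8-cycle.*

For $p=2$ and general $m$, the one-inclusion hypergraph of $V_{m,2}$ is an $m$-regular graph, and its density is $m/2$.

### 4.2. How many labels are necessary

To place Theorem 13, we record a counting bound in the opposite direction. The argument is of the kind used for flag-no-square complexes in [4], and we do not claim it as new.

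**Proposition 15** *For $m\ge2$, an $m$-dimensional pseudo-cube of Natarajan dimension one uses more than $2^{2^{m-2}}$ labels in each coordinate.*

**Proof.** Put $\sigma_1=2$ and $\sigma_m=1+\sigma_{m-1}(\sigma_{m-1}-1)$. We show by induction that every coordinate uses at least $\sigma_m$ labels. This is clear for $m=1$.

For $m\ge2$, view the projection onto two coordinates as a bipartite graph on the labels used there. This graph has no 4-cycle. Fixing the label in one coordinate and then deleting that coordinate leaves an $(m-1)$-dimensional pseudo-cube of Natarajan dimension one. So every vertex of the graph has degree at least $\sigma_{m-1}$.

From any vertex there are therefore at least $\sigma_{m-1}(\sigma_{m-1}-1)$ paths of length two. Their endpoints are distinct, since there is no 4-cycle. Hence each side has at least $\sigma_m$ vertices. Finally, $\sigma_2-1=2$ and $\sigma_m-1\ge(\sigma_{m-1}-1)^2$. ■

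**Corollary 16** *For $k\ge 2^{256}$, the largest DS dimension $D(k)$ of a class with $k$ labels and Natarajan dimension one satisfies*

$$\lfloor\log\log\log k\rfloor-2\ \le\ D(k)\ <\ \log\log k+2 .$$

**Proof.** The upper bound follows from Proposition 15. For the lower bound, take $p=2$ and $m=\lfloor\log\log\log k\rfloor-2\ge1$ in Theorem 13. There are enough labels because

$$8^{2^m}\le 2^{2^{m+2}}\le\log k. \tag{4}$$

■

**Remark 17** *Theorem 13 also gives a short route to the class of [2] with Natarajan dimension one and infinite DS dimension. Take a domain made of disjoint blocks of sizes $1,2,3,\dots$. For each $m$ and each $\boldsymbol v\in V_{m,2}$, include the function that has labels $(m,v_i)$ on block $m$ and the label $(m,\star)$ elsewhere. Two functions that agree at any point have the same $m$. A square would therefore lie within a single $V_{m,2}$, which is impossible.*

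## 5. Expected risk lower bounds for multiclass prediction

We now take a product of copies of $V_{m,p}$ and apply the probabilistic argument of Ehrenfeucht *et al.* [9], in the form used for [20, Theorem 60]. Since the hyperedges can be made large, the result also covers list prediction, studied in [3].

**Theorem 18 (General lower bound)** *Let $d,m\ge1$, let $p$ be prime, and let $k\ge p^{8^{2^m}}$. There is a class $\mathcal F$ on $dm+1$ points, with at most $k$ labels and $\Psi_{\mathrm N}\text{-dim}(\mathcal F)=d$, that has the following property. For all $n\ge dm$, all $1\le\ell<p$, and every deterministic or randomized $\ell$-list strategy $Q$,*

$$\hat M_{Q,\mathcal F}(n)\ \ge\ \Big(1-\frac{\ell}{p}\Big)\frac{dm}{en}.$$

**Proof.** Let $\mathcal X=([d]\times[m])\cup\{z\}$. Let $\mathcal F$ consist of all functions that take one fixed label at $z$ and whose restriction to each block $\{c\}\times[m]$ belongs to $V_{m,p}$.

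An N-shattered set avoids $z$, and by Theorem 13(iii) it contains at most one point of each block. Any set with one point in each block is N-shattered, because the blocks are labeled independently. So the Natarajan dimension is $d$.

Let $P$ give mass $1/n$ to each point of $[d]\times[m]$ and the remaining mass to $z$. Let $E$ be the event that $X_n\notin\{z,X_1,\dots,X_{n-1}\}$. Then

$$\Pr(E)=\frac{dm}{n}\Big(1-\frac1n\Big)^{n-1}\ \ge\ \frac{dm}{en}.$$

Draw the target $f$ uniformly from $\mathcal F$, independently of the sample points and of the randomness of $Q$. Condition on sample points for which $E$ holds, on the randomness of $Q$, and on the values of $f$ at all points other than $X_n$.

This conditioning fixes the output of $Q$. By Theorem 13(ii), it leaves $f(X_n)$ uniformly distributed on $p$ labels. So $Q$ errs with conditional probability at least $1-\ell/p$. The risk averaged over $f$ is thus at least $(1-\ell/p)\Pr(E)$, and some $f\in\mathcal F$ has risk at least this average. ■

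**Corollary 19 (The cost of the label set)** *For every $d\ge1$ and $k\ge2^{256}$, there is a class $\mathcal F$ with $k$ labels and Natarajan dimension $d$ such that every prediction strategy $Q$ satisfies*

$$\hat M_{Q,\mathcal F}(n)\ \ge\ \frac{d\,\big(\lfloor\log\log\log k\rfloor-2\big)}{2en}\qquad\text{for all } n\ge d\log\log\log k .$$

**Proof.** Take $p=2$, $\ell=1$ and $m=\lfloor\log\log\log k\rfloor-2$ in Theorem 18, and use (4). ■

**Remark 20** *Given $\ell$, choose a prime $p$ with $2\ell\le p\le4\ell$. If $k\ge(4\ell)^{8^{2^m}}$ and $n\ge dm$, then Theorem 18 gives risk at least $dm/(2en)$ for $\ell$-list strategies. So for each fixed $m$, the factor $m$ persists even when the list size is a sufficiently small fixed power of $k$.*

## 6. A topological property: the coset complexes are flag-no-square

In [2], pseudo-cubes are obtained from simplicial complexes. Our construction can be read in the other direction. A simplicial complex is *flag* if every set of pairwise adjacent vertices is a face. It is *flag-no-square* if, in addition, every 4-cycle in its graph has a diagonal.

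**Definition 21 (Coset complex)** *The vertices of $\Delta_{m,p}$ are the cosets $gH_i$, for $g\in G_{m,p}$ and $i\in[m]$, each tagged with its color $i$. A set of vertices is a face when the cosets have a common element.*

The maximal faces correspond to the elements of $G_{m,p}$, and each has one vertex of every color. So $\Delta_{m,p}$ is pure of dimension $m-1$. By Theorem 13(ii), each face of codimension one lies in exactly $p$ maximal faces. The group acts on the complex by left translation.

Theorem 13(iii) excludes 4-cycles that use two colors. The retractions reduce the case of arbitrary colors to Theorem 12 as well.

**Theorem 22 (Flag-no-square complexes)** *For every $m\ge2$ and every prime $p$, the complex $\Delta_{m,p}$ is flag-no-square. Moreover, $\Delta_{m,2}$ is an orientable pseudomanifold of dimension $m-1$ with at most $2^{8^{2^m}}$ vertices. Its top homology is non-zero over $\mathbb Z$ and over every field.*

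**Proof.** *The flag property.* We use induction on the size of a set of pairwise adjacent vertices. By induction, all but one of the cosets have a common element. After a translation, these are the subgroups $H_i$ for $i$ in some set $I$, and the remaining coset is $gH_j$.

For each $i\in I$, adjacency gives $g=a_ib_i$ with $a_i\in H_i$ and $b_i\in H_j$. Hence

$$g\,r_j(g)^{-1}=a_i\,r_j(a_i)^{-1}\in H_i .$$

The left side does not depend on $i$, and it lies in $gH_j$. It is therefore common to all the cosets.

*Diagonals.* We first note that every $g\in H_lH_t$ satisfies

$$g=r_l(g)\,\big(r_lr_t(g)\big)^{-1}\,r_t(g). \tag{5}$$

Indeed, if $g=xy$ with $x\in H_l$ and $y\in H_t$, then $r_l(g)=x\,r_l(y)$, $r_lr_t(g)=r_t(x)\,r_l(y)$ and $r_t(g)=r_t(x)\,y$.

After a translation, the consecutive vertices of any 4-cycle can be written as

$$a^{-1}H_l,\qquad H_i,\qquad H_j,\qquad bH_t,$$

with $i\neq j$, $a\in H_i$ and $b\in H_j$. The first and last cosets meet, so $ab\in H_lH_t$. Put

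$$\alpha=r_l(a)^{-1}a\in H_i,\qquad \beta=b\,r_t(b)^{-1}\in H_j .$$

Apply (5) to $g=ab$, then multiply on the left by $r_l(a)^{-1}$ and on the right by $r_t(b)^{-1}$. This gives

$$\alpha\beta=r_l(b)\,\big(r_lr_t(b)\big)^{-1}\big(r_lr_t(a)\big)^{-1}r_t(a)=r_l(\beta)\,r_t(\alpha)\ \in\ H_jH_i .$$

By Theorem 12, either $\alpha\in H_j$ or $\beta\in H_i$. In the first case $\alpha^{-1}\in a^{-1}H_l\cap H_j$. In the second case $\beta\in bH_t\cap H_i$. Either way, two opposite vertices of the cycle are adjacent.

*The case $p=2$.* Each face of codimension one lies in exactly two maximal faces, which correspond to $g$ and $gs_j$ for some $g$ and $j$. Since the $s_j$ generate the group, any two maximal faces are connected by such steps. So $\Delta_{m,2}$ is a pseudomanifold.

The length of a word modulo 2 is the sum of its single-vertex counts. It therefore defines a sign $\epsilon(g)\in\{\pm1\}$ with $\epsilon(gs_j)=-\epsilon(g)$. The chain

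$$\sum_{g\in G}\epsilon(g)\,[gH_1,\dots,gH_m]$$

has zero boundary, because the two terms containing each face of codimension one cancel. This chain is an orientation. It is also a non-zero top-dimensional cycle over $\mathbb Z$ and over every field.

Finally, by Lemmas 8(iii) and 9, the number of vertices is at most $m\,2^{t_m}\le2^{8^{2^m}}$. ■

Two consequences follow from standard results about a finite flag complex $\Delta$, which we state first.

The *right-angled Coxeter group* $W_\Delta$ has one generating involution for each vertex, and two generators commute when their vertices are adjacent. It is word hyperbolic exactly when $\Delta$ has no induced 4-cycle. Its virtual cohomological dimension is the largest $s$ such that $\tilde H^{s-1}(\Delta-\sigma;\mathbb Z)\neq0$ for some face $\sigma$, possibly empty. See [8, Chapters 8 and 12].

The *Stanley–Reisner ideal* $I_\Delta$ lies in the polynomial ring $S$, over a field, with one variable for each vertex. It is generated by the products of two distinct non-adjacent variables. Its first syzygies are generated by linear ones exactly when $\Delta$ has no induced 4-cycle [11, Theorem 2.1]. By Hochster's formula, the Castelnuovo–Mumford regularity of $S/I_\Delta$ is the largest $s$ such that some induced subcomplex has non-zero reduced homology in degree $s-1$ (see [4]).

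**Corollary 23** *For every $m\ge2$ the following exist.*

*(i) A word hyperbolic right-angled Coxeter group of virtual cohomological dimension $m$ on at most $2^{8^{2^m}}$ generators.*

*(ii) Over any field, a quadratic square-free monomial ideal $I$ in at most $2^{8^{2^m}}$ variables that has linear first syzygies and $\operatorname{reg}(S/I)=m$.*

**Proof.** Take $\Delta=\Delta_{m,2}$, which is flag-no-square by Theorem 22. Its top homology shows that both invariants are at least $m$. Its dimension shows that both are at most $m$. ■

For such ideals in $N$ variables, Dao, Huneke and Schweig [7] proved that the regularity is $O(\log N)$, and Constantinescu, Kahle and Varbaro [4] showed that it is unbounded. Corollary 23(ii) gives the lower bound $\log\log\log N-O(1)$ on its maximum.

## 7. Conclusions and open problems

We have constructed pseudo-cubes of every dimension that have Natarajan dimension one and at most triply exponentially many labels. For large $k$ and $n\ge d\log\log\log k$, the optimal expected risk of the hardest class with $k$ labels and Natarajan dimension $d$ therefore exceeds $d/n$ by a factor of $\Omega(\log\log\log k)$. At least this much of the gap left in [20] is inherent in the prediction problem. The same construction gives flag-no-square pseudomanifolds and hyperbolic Coxeter groups with triply exponential size bounds.

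The main open problem is to close the gap in Corollary 16. Linked trees have at most exponentially many vertices. The additional exponential arises because a link may join any two suitably colored trees, so our bound on the number of patterns is squared with each new color. A doubly exponential construction along these lines would need a much smaller family of counts that still supports concatenation, rooting and linking.

A second question concerns longer cycles. The complexes of [16,12,18] can be chosen to have no induced cycle of any length from four up to a prescribed bound, whereas Theorem 22 treats length four only. We do not know whether pattern counting gives comparable size bounds in that generality.
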